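# A Collapse of the Subgraph Weisfeiler-Lehman Hierarchy on Constraint Optimization via LP Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-based subgraph GNNs fall into six classes of Subgraph Weisfeiler-Lehman tests (SWL), all of different power and all weaker than 2-FWL. We determine how much of this hierarchy matters for solving valued constraint satisfaction problems over finite domains. Our central result is a *collapse*: if $k$-FWL determines the optimum of such a problem for some $k$, then so does $\mathsf{PSWL}$, the weakest class with a cross-graph aggregation. The proof rests on a new result about linear programming. For every problem solved by a constant level of the Sherali–Adams hierarchy, the basic LP becomes exact after repeatedly deleting values that fail a single-variable probe. Below $\mathsf{PSWL}$ the hierarchy stays strict. We characterize the decision problems solved by vanilla subgraph GNNs and show that no fixed number of marks can replace cross-graph aggregation. Altogether, 1-WL, the six SWL classes and all $k$-FWL tests form exactly four levels.

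## 1. Introduction

A node-based subgraph GNN marks each vertex $u$ of a graph in turn and computes a feature $h(u,v)$ for every vertex $v$. Architectures differ in how the marked copies communicate. Zhang et al. (2023) sorted them into six classes: $\mathsf{SWL(VS)}$, $\mathsf{SWL(SV)}$, $\mathsf{PSWL(VS)}$, $\mathsf{PSWL(SV)}$, $\mathsf{GSWL}$ and $\mathsf{SSWL}$. They separated these from each other, from two localized Folklore tests, and from $\mathsf{FWL(2)}$. The first two classes have no communication. $\mathsf{PSWL}$ adds just one term to the update of $h(u,v)$, namely $h(v,v)$.

These separations use specially built pairs of graphs, and Zhang et al. left open which practical tasks tell the upper classes apart. Combinatorial optimization is a natural place to look. A standard framework for it is the valued constraint satisfaction problem (VCSP), which includes satisfiability, coloring, minimum $s$–$t$ cut, minimum-cost homomorphism and MAP inference. We therefore ask: *which constraint optimization problems become solvable at each step of the hierarchy?*

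**A collapse at $\mathsf{PSWL}$.** We prove that $\mathsf{PSWL(VS)}$ determines the optimum of every VCSP whose optimum is determined by $\mathsf{FWL}(k)$ for some $k$ (Theorem 4.2). Thus the single term $h(v,v)$ achieves everything that stronger aggregations or higher-order tensors can achieve on these problems. If a problem can assign distinct costs to the values of a variable, then either $\mathsf{PSWL(VS)}$ solves it or it is NP-hard (Corollary 4.3).

**A complete hierarchy.** We also settle all remaining comparisons. Exactly four levels survive: 1-WL, $\mathsf{SWL(VS)}$, $\mathsf{SWL(SV)}$ and $\mathsf{PSWL(VS)}$ (Theorem 5.3). They form a chain, although the last two are incomparable as isomorphism tests.

**Technical contributions.** We show that $\mathsf{PSWL}$ can simulate *LP probing*: fix one variable, test whether the basic linear program is feasible, and delete the value if it is not. Our main technical result is that probing makes the basic LP exact for every VCSP of bounded width (Theorem 3.3). Kozik (2016) proved that singleton consistency suffices for satisfiability. For optimization, the known general algorithms use all triples of variables (Thapper and Živný, 2017) or first find exactly which values occur in feasible assignments (Kolmogorov et al., 2017). Probing does neither.

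## 2. Formalizing Constraint Optimization

**Notations.** We write $[n]=\{1,\dots,n\}$, use $\{\!\{\ \}\!\}$ for multisets, and write $\delta_a$ for the point mass at $a$. Throughout, $D$ is a finite set of values.

**Valued CSPs.** A *cost function* is a map $\varphi:D^r\to\mathbb Q\cup\{\infty\}$ with $r\ge1$, and $\operatorname{dom}\varphi$ is the set where it is finite. It is *crisp* if its values lie in $\{0,\infty\}$, in which case we identify it with the relation $\operatorname{dom}\varphi$. A *language* $\Gamma$ is a finite set of cost functions.

An *instance* $I$ over $\Gamma$ has finite sets $X$ of variables and $C$ of constraints. Each constraint $c$ has a function $\varphi_c\in\Gamma$ and a scope $(x_{c,1},\dots,x_{c,r})$, with repetitions allowed. An assignment $s:X\to D$ costs $\sum_c\varphi_c(s(x_{c,1}),\dots,s(x_{c,r}))$. The minimum cost is $\operatorname{Opt}(I)$.

**Factor graphs.** The network receives a graph $G(I)$ with a vertex for each variable, each constraint, and each *port* $(c,i)$. The port $(c,i)$ is adjacent to $c$ and $x_{c,i}$. A virtual node adjacent to all variables makes the graph connected. Each vertex is labeled by its kind. In addition, $c$ is labeled by $\varphi_c$ and $(c,i)$ by $i$.

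**SWL tests.** The initial color of a pair $(u,v)$ records both labels and whether $u=v$. Vanilla SWL iterates
$$\chi^{(t+1)}(u,v)=\mathsf{hash}\big(\chi^{(t)}(u,v),\ \{\!\{\chi^{(t)}(u,w):w\in\mathcal N(v)\}\!\}\big),$$
and $\mathsf{PSWL}$ also hashes $\chi^{(t)}(v,v)$. We write $\chi$ for the coloring once it is jointly stable on the graphs being compared. $\mathsf{VS}$ pooling returns the multiset of *rows* $\{\!\{\chi(u,v):v\}\!\}$. $\mathsf{SV}$ pooling returns the multiset of *columns* $\{\!\{\chi(u,v):u\}\!\}$.

We need only two facts about the other tests (Zhang et al., 2023, Corollary 4.7 and Theorem 5.2), whose proofs are unaffected by vertex labels:

- $\mathsf{SWL(SV)}$ lies between $\mathsf{SWL(VS)}$ and $\mathsf{FWL(2)}$ in distinguishing power.
- $\mathsf{PSWL(SV)}$, $\mathsf{GSWL}$, $\mathsf{SSWL}$, $\mathsf{LFWL(2)}$ and $\mathsf{SLFWL(2)}$ lie between $\mathsf{PSWL(VS)}$ and $\mathsf{FWL(2)}$.

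**Definition 2.1.** A test $\mathsf A$ *solves* $\Gamma$ if any two instances over $\Gamma$ whose factor graphs it does not distinguish have the same optimum. Let $\mathcal L(\mathsf A)$ be the class of languages that $\mathsf A$ solves.

By Proposition 3.2 of Zhang et al., for an SWL test this means that for each size bound, some subgraph GNN of the matching class computes $\operatorname{Opt}$ with a suitable readout. Its depth and width may depend on the size bound.

**Bounded width.** Operations $f:D^m\to D$ act on tuples coordinatewise. A *fractional polymorphism* of $\Gamma$ is a distribution $\omega$ on $m$-ary operations such that
$$\mathbb E_{f\sim\omega}\,\varphi(f(t^1,\dots,t^m))\le\frac1m\sum_{j=1}^m\varphi(t^j)\tag{1}$$
for all $\varphi\in\Gamma$ and $t^1,\dots,t^m\in\operatorname{dom}\varphi$. Let $\operatorname{supp}(\Gamma)$ be the set of operations with positive probability in some fractional polymorphism. It contains the projections and is closed under composition (Thapper and Živný, 2017, Lemma 2.8).

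An operation is a *weak near-unanimity operation* (WNU) if $f(b,a,\dots,a)=f(a,b,\dots,a)=\dots=f(a,\dots,a,b)$ for all $a,b$. We do not require idempotence.

**Definition 2.2.** $\Gamma$ has *bounded width* if $\operatorname{supp}(\Gamma)$ contains a WNU of every arity $m\ge3$.

These are exactly the languages solved by a constant level of the Sherali–Adams hierarchy (Thapper and Živný, 2017, Theorem 3.3). Examples include Horn-SAT, 2-SAT and submodular languages. Linear equations over a finite field are not of bounded width.

## 3. LP Probing

A *fractional point* $\mu$ of $I$ consists of a distribution $\mu_x$ on $D$ for each variable and a distribution $\mu_c$ on $\operatorname{dom}\varphi_c$ for each constraint. The $i$-th marginal of $\mu_c$ must be $\mu_{x_{c,i}}$. Its cost is $\sum_c\mathbb E_{\mu_c}\varphi_c$, and the minimum cost is the basic LP value $\operatorname{LP}(I)$. A minimum over the empty set is $\infty$.

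**Definition 3.1 (Probing).** Put $D^0_x=D$. Let $D^{t+1}_x$ be the set of values $a$ for which some fractional point satisfies
$$\mu_x=\delta_a\qquad\text{and}\qquad\operatorname{supp}\mu_y\subseteq D^t_y\ \text{ for all }y\in X.$$
These sets decrease to a limit $D^\infty_x$. Let $\operatorname{PLP}(I)$ be the minimum cost of a fractional point supported in the sets $D_x^\infty$.

Probing takes polynomial time. It never deletes a value used by an assignment of finite cost, so $\operatorname{LP}\le\operatorname{PLP}\le\operatorname{Opt}$. The next two results are proved in Appendix A.

**Proposition 3.2.** If $\mathsf{PSWL(VS)}$ does not distinguish $G(I)$ and $G(I')$, then $\operatorname{PLP}(I)=\operatorname{PLP}(I')$.

Informally, the copy marked at $x$ runs the probes of $x$, and the term $\chi(x,x)$ reports their outcome to every other copy.

**Theorem 3.3.** If $\Gamma$ has bounded width, then $\operatorname{PLP}(I)=\operatorname{Opt}(I)$ for every instance $I$ over $\Gamma$.

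Probing looks only at feasibility, so it is not evident why it should close an integrality gap. Our proof studies the tuples used by *optimal* fractional points. If these are consistent around every cycle, Kozik's theorem gives an optimal assignment. Otherwise we use a finite cover of the instance to construct a penalty for the offending value. Probing guarantees that the penalty is finite. This lets us add it without raising the LP value, which shrinks the set of optimal points.

The theorem also gives a single exact LP. Let $P$ be the polytope of fractional points, and apply one round of the lift-and-project operator of Balas et al. (1993):
$$P'=\bigcap_{x\in X,\,a\in D}\operatorname{conv}\{\mu\in P:\mu_x(a)\in\{0,1\}\}.$$
For fixed $\Gamma$, this polytope has an extended formulation of size $O(|X|(|X|+|C|))$.

**Corollary 3.4.** If $\Gamma$ has bounded width, the minimum cost over $P'$ is $\operatorname{Opt}(I)$.

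*Proof.* Let $\mu\in P'$ and $\mu_x(a)>0$. Some fractional point has marginal $\delta_a$ at $x$ and support inside that of $\mu$. By induction, probing deletes nothing from the support of $\mu$, so $\mu$ costs at least $\operatorname{PLP}(I)=\operatorname{Opt}(I)$. Conversely, $P'$ contains every assignment of finite cost. ∎

## 4. Expressiveness and Collapse of SWL

Outside bounded width, no level of the WL hierarchy succeeds. Appendix B derives this from the known crisp case.

**Proposition 4.1.** If $\Gamma$ does not have bounded width, then no $\mathsf{FWL}(k)$ solves $\Gamma$.

We can now state our central result.

**Theorem 4.2.** For every language $\Gamma$, the following are equivalent:

1. $\mathsf{FWL}(k)$ solves $\Gamma$ for some $k\ge2$;
2. $\Gamma$ has bounded width;
3. $\operatorname{PLP}=\operatorname{Opt}$ on all instances over $\Gamma$;
4. $\mathsf{PSWL(VS)}$ solves $\Gamma$.

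*Proof.* Proposition 4.1, Theorem 3.3 and Proposition 3.2 give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Taking $k=2$ gives $4\Rightarrow1$. ∎

Thapper and Živný (2017, Section 3.4) proved that a language containing an injective unary function $D\to\mathbb Q$ either has bounded width or is NP-hard. This covers, for example, minimizing a weighted sum of bounded integer variables under any fixed set of constraint relations.

**Corollary 4.3.** Suppose $\Gamma$ contains an injective unary function $D\to\mathbb Q$. Unless $\mathrm P=\mathrm{NP}$, the test $\mathsf{PSWL(VS)}$ solves $\Gamma$ if and only if its optimum is computable in polynomial time.

**Remark 4.4.** Problems posed on a graph do not need the factor graph. Let the variables be the vertices of a connected graph $G$. Let vertex labels specify unary costs, and apply one binary cost function to each ordered adjacent pair. An equitable coloring of $G$ extends to the factor graph by coloring constraints and ports with their labels and the colors of their scope. The proof of Proposition 3.2 runs probes only in rows marked at variables. Hence $\mathsf{PSWL(VS)}$ on $G$ itself determines $\operatorname{PLP}$, and so determines the optimum under bounded width.

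## 5. Strict Separation Results

We next consider tests without cross-graph aggregation. The proofs are in Appendix C. Call an instance *one-shot consistent* if, for every constraint $c$, it has a fractional point in which $\mu_c$ is a point mass. Here no probe uses the outcome of another.

**Theorem 5.1.** $\mathsf{SWL(VS)}$ solves a crisp language $\Gamma$ if and only if every one-shot consistent instance over $\Gamma$ is satisfiable.

One might hope to replace communication with more marks, as in Qian et al. (2022). A *$k$-mark vanilla test* colors $(u_1,\dots,u_k,v)$ by the stable 1-WL color of $v$ when $u_1,\dots,u_k$ carry individual marks. It then pools the $k+1$ indices one at a time in some fixed order. For $k=1$ these tests are $\mathsf{SWL(VS)}$ and $\mathsf{SWL(SV)}$.

**Theorem 5.2.** There is a crisp language on three values that $\mathsf{PSWL(VS)}$ solves but no $k$-mark vanilla test solves, for any $k$.

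Two further examples complete the hierarchy.

**Theorem 5.3.** We have
$$\mathcal L(\text{1-WL})\subsetneq\mathcal L(\mathsf{SWL(VS)})\subsetneq\mathcal L(\mathsf{SWL(SV)})\subsetneq\mathcal L(\mathsf{PSWL(VS)}).$$
The last class equals $\mathcal L(\mathsf A)$ for each $\mathsf A$ among $\mathsf{PSWL(SV)}$, $\mathsf{GSWL}$, $\mathsf{SSWL}$, $\mathsf{LFWL(2)}$, $\mathsf{SLFWL(2)}$ and $\mathsf{FWL}(k)$ with $k\ge2$.

## 6. Discussions with prior works

**Discussions with Zhang et al. (2023).** Their paper identifies $\mathsf{PSWL}$ as the point where distance and biconnectivity become accessible. Theorem 4.2 shows that it is also the last step of the hierarchy that helps with exact constraint optimization. No VCSP optimum can therefore provide the practical separation of $\mathsf{PSWL}$, $\mathsf{GSWL}$ and $\mathsf{SSWL}$ that they ask for.

**Discussions with Kozik (2016).** Kozik showed that singleton linear arc consistency decides every crisp language of bounded width. The crisp case of Theorem 4.2 follows quickly from his theorem and Atserias et al. (2009). The new difficulty is the combination of hard constraints with costs, where his theorem is one ingredient.

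**Discussions with Thapper and Živný (2017) and Kolmogorov et al. (2017).** The former solve bounded-width VCSPs with an LP containing a distribution for every triple of variables. Corollary 3.4 reduces the size from cubic to quadratic on sparse instances. The latter show that the basic LP is exact after deleting *all* values that occur in no feasible assignment. Probing can retain such values (Remark C.1), so their theorem does not apply directly to the probed instance. We apply it to an auxiliary cover.

## 7. Related Work

**WL tests and constraint satisfaction.** Butti and Dalmau (2021) and Barto and Butti (2022) characterized invariance under 1-WL by the first Sherali–Adams level. Barto et al. (2024) also relate the higher levels of the two hierarchies. Dawar and Wang (2015) proved a definability dichotomy for languages without hard constraints. Peltonen and Wattenhofer (2026) study WL tests on Boolean satisfiability.

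**Singleton algorithms.** The singleton basic LP has been studied as a decision procedure (Ciardo and Živný, 2023; Zhuk, 2025). One-shot consistency is an LP analogue of peek arc consistency (Bodirsky and Chen, 2010), which Chen et al. (2013) separated from singleton arc consistency.

**GNNs and linear programs.** Averaging LP solutions over equitable partitions is a standard technique (Grohe et al., 2014). Chen et al. (2024) showed that second-order Folklore GNNs represent strong branching scores, and Zhou et al. (2025) obtained this for subgraph GNNs. Proposition 3.2 iterates the underlying idea that a marked variable can be fixed inside an LP.

## 8. Conclusion

On exact constraint optimization, the SWL hierarchy has three levels, and its top level is as powerful as the whole $k$-FWL hierarchy. LP probing describes that level exactly, and one single-point aggregation suffices to reach it.

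### 8.1 Open directions

**Regarding vanilla SWL.** Theorem 5.1 covers crisp languages and $\mathsf{VS}$ pooling. We do not have a corresponding characterization for valued languages or for $\mathsf{SV}$ pooling.

**Regarding cheaper probes.** Does Theorem 3.3 remain true if each probe uses arc consistency in place of an LP? A single basic LP would then suffice after combinatorial preprocessing.

# Appendix

- Appendix A proves that $\mathsf{PSWL}$ simulates probing and that probing is exact.
- Appendix B proves the lower bound for $k$-FWL.
- Appendix C proves the results on vanilla tests.

## A. Proof of Theorems in Section 3

### A.1 Preliminary

A *common coloring* of connected labeled graphs $G,H$ is a coloring $\gamma$ of their disjoint union such that:

- vertices of equal color have equal labels and equal multisets of neighbor colors;
- every color occurs equally often in $G$ and $H$.

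Given the first condition, it suffices to check the second for one color that occurs. Indeed, counting edges between two adjacent classes determines the ratio of their sizes, and the graphs are connected. We say that $\gamma$ *pins* $(u,x)$ if $u\in G$ and $x\in H$ form a color class.

**Fact A.1.**

(a) For vanilla SWL or $\mathsf{PSWL}$, if $\chi_G(u,u)=\chi_H(x,x)$, then $\chi_G(u,\cdot)$ and $\chi_H(x,\cdot)$ form a common coloring that pins $(u,x)$.

(b) Suppose a common coloring $\gamma$ pins $(u_1,x_1),\dots,(u_k,x_k)$, and give $u_i$ and $x_i$ the mark $i$. Then vertices of equal $\gamma$-color receive equal 1-WL colors.

Part (a) follows from stability and node marking. Part (b) follows by induction on the iterations.

**Lemma A.2 (Averaging).** Let $\gamma$ be a common coloring of $G(I)$ and $G(I')$, and let $\mu$ be a fractional point of $I$. For each variable or constraint $z'$ of $I'$, let $\mu'_{z'}$ be the average of $\mu_z$ over all $z$ in $I$ with $\gamma(z)=\gamma(z')$. Then $\mu'$ is a fractional point of $I'$ with the same cost.

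*Proof.* Fix a constraint color $\alpha$ and a position $i$. The $i$-th ports of the $\alpha$-constraints form one color class $\beta$, and their variables have one color $\xi$. Every $\xi$-variable has the same positive number of $\beta$-neighbors. Averaging the $i$-th marginal equation over the $\alpha$-constraints of $I$ therefore gives the required equation for $\mu'$. The costs agree because constraint classes have equal sizes and labels. ∎

### A.2 Proof of Proposition 3.2

Put $\kappa(v)=\chi(v,v)$. In $\mathsf{PSWL}$, the color $\chi(u,v)$ determines $\kappa(v)$. Hence $\kappa(u)$ determines the multiset of $\kappa$-colors of the neighbors of $u$. Each row contains exactly one diagonal color, so equality of the pooled outputs makes $\kappa$ a common coloring.

We show by induction on $t$ that $D^t_x$ depends only on $\kappa(x)$, across both instances. This is clear for $t=0$. Let $x,x'$ be variables with $\kappa(x)=\kappa(x')$, taking two copies of the instance if they belong to the same one. Let $\mu$ witness $a\in D_x^{t+1}$.

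Average $\mu$ along the common coloring in Fact A.1(a). The result has marginal $\delta_a$ at $x'$, since $(x,x')$ is pinned. The coloring refines $\kappa$, so by induction the result is supported in the sets $D^t_y$. Thus $a\in D^{t+1}_{x'}$, and symmetry completes the induction.

Finally, averaging along $\kappa$ transfers points supported in the sets $D^\infty_y$ in either direction and preserves cost. ∎

### A.3 Tools from constraint satisfaction

A *closed walk at $x$* is a sequence of triples $(c_j,i_j,i'_j)$, $j\in[n]$, each consisting of a constraint and two of its positions. We require $x_{c_j,i'_j}=x_{c_{j+1},i_{j+1}}$ for $j<n$, and $x_{c_1,i_1}=x=x_{c_n,i'_n}$. A *realization from $a$ to $b$* chooses a tuple $t^j$ for each step so that
$$t^1_{i_1}=a,\qquad t^j_{i'_j}=t^{j+1}_{i_{j+1}}\quad(j<n),\qquad t^n_{i'_n}=b.$$

The first tool is Corollary 3.1 and Section 5.1 of Kozik (2016), combined with the WNU characterization of bounded width (Barto and Kozik, 2014; Kozik et al., 2015).

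**Theorem A.3 (Kozik).** Consider a crisp instance with nonempty domains $T_x$, relations $T_c$, and no repeated variable in any scope. Suppose that:

- the $i$-th projection of each $T_c$ is $T_{x_{c,i}}$;
- for every $m\ge3$, some $m$-ary WNU preserves all $T_x$ and $T_c$;
- for every $x$ and $a\in T_x$, every closed walk at $x$ has a realization from $a$ to $a$ with $t^j\in T_{c_j}$.

Then the instance is satisfiable.

An operation is *cyclic* if it is invariant under cyclic shifts of its arguments. A fractional polymorphism is cyclic if all operations in its support are. The second tool is the main algorithmic theorem of Kolmogorov et al. (2017).

**Theorem A.4 (Kolmogorov, Krokhin and Rolínek).** Let $J$ be an instance over a language with a cyclic fractional polymorphism of arity at least two. Let $E_y$ be the set of values that $y$ takes in assignments of finite cost. Then $\operatorname{Opt}(J)$ is the minimum cost of a fractional point supported in the sets $E_y$.

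The next lemma is known (Kozik and Ochremiak, 2015). We include a proof, following the expansion technique of Kolmogorov et al. (2015), to cover operations that are not idempotent.

**Lemma A.5.** A language of bounded width has a cyclic fractional polymorphism of arity at least two.

*Proof.* Choose a unary $e\in\operatorname{supp}(\Gamma)$ with smallest image $B$. Replacing $e$ by a power, assume $e\circ e=e$. For a ternary WNU $w\in\operatorname{supp}(\Gamma)$, the map $b\mapsto e(w(b,b,b))$ permutes $B$ by minimality. Composing $e\circ w$ with a suitable power of this map gives an idempotent WNU on $B$. By Barto and Kozik (2012), an idempotent WNU on a finite set generates a cyclic operation of some arity $p\ge2$. Applying $e$ to each argument gives a cyclic $g\in\operatorname{supp}(\Gamma)$.

Let $\omega$ be a fractional polymorphism with $\omega(g)>0$, and let $\rho$ be the cyclic shift on $D^p$. For a $p$-ary $f$, the map
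$$\hat f(a)=(f(a),f(\rho a),\dots,f(\rho^{p-1}a))$$
commutes with $\rho$. Draw $f_1,f_2,\dots$ independently from $\omega$, stopping at the first $n$ with $f_n=g$. The map $\hat f_n\circ\dots\circ\hat f_1$ commutes with $\rho$ and outputs constant tuples. It therefore equals $(h,\dots,h)$ for a cyclic $h$.

Apply these maps successively to $p$ tuples of $\operatorname{dom}\varphi$. By (1), their average cost is a bounded supermartingale. Optional stopping shows that the distribution of $h$ satisfies (1). ∎

### A.4 Lifts

A *lift* of $I$ is given by a finite nonempty set $\Lambda$ and permutations $\pi_{c,i}$ of $\Lambda$. It has variables $X\times\Lambda$ and constraints $C\times\Lambda$. The constraint $(c,\lambda)$ has function $\varphi_c$ and $i$-th argument $(x_{c,i},\pi_{c,i}\lambda)$.

Let $s$ be an assignment of finite cost to a lift. Its frequencies of values and tuples form a fractional point $\bar s$ of $I$, and
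$$\operatorname{cost}(s)=|\Lambda|\operatorname{cost}(\bar s)\ge|\Lambda|\operatorname{LP}(I).\tag{2}$$

Conversely, let $\eta$ be a rational fractional point with common denominator $N$. Choose lists $a_x:[N]\to D$ and $t_c:[N]\to\operatorname{dom}\varphi_c$ with frequencies $\eta_x$ and $\eta_c$. The marginal equations give permutations $\pi_{c,i}\in S_N$ with
$$t_c(j)_i=a_{x_{c,i}}(\pi_{c,i}(j))\qquad(j\in[N]).\tag{3}$$

**Lemma A.6.** Let $\nu,\mu$ be rational fractional points of $I$. There is a lift with the following property. For every $\eta\in\{\nu,\mu\}$, $z\in X\cup C$ and $\lambda\in\Lambda$, each element of $\operatorname{supp}\eta_z$ is taken at $(z,\lambda)$ by some assignment $s$ of finite cost with $\bar s=\eta$.

*Proof.* Write both points as in (3) with the same $N$, and take $\Lambda=S_N\times S_N$. The permutations for $\nu$ act by left multiplication on the first factor, and those for $\mu$ act on the second.

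Using the lists for $\nu$, define $s_j(x,(\sigma,\sigma'))=a_x(\sigma(j))$ for $j\in[N]$. By (3), this assignment gives the constraint $(c,(\sigma,\sigma'))$ the tuple $t_c(\sigma(j))$. For fixed $j$ and uniform $\sigma$, the index $\sigma(j)$ is uniform, so $\bar s_j=\nu$. For fixed $\sigma$, it runs through $[N]$ as $j$ varies. This proves the claim for $\nu$, and the second factor handles $\mu$. ∎

### A.5 Proof of Theorem 3.3

Let $\langle\Gamma\rangle$ be the set of all cost functions that satisfy (1) for every fractional polymorphism of $\Gamma$. It contains equality and every relation preserved by $\operatorname{supp}(\Gamma)$. It is closed under forming sums of constraints and adding constants. It is also closed under minimizing out variables, as one sees by applying (1) to minimizing extensions.

For an $m$-ary $f\in\operatorname{supp}(\Gamma)$ and fractional points $\mu^1,\dots,\mu^m$, define $f(\mu^1,\dots,\mu^m)$ by applying $f$ to independent samples at each variable and constraint. This is again a fractional point.

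**Step 1: saturated instances.** Call an instance *saturated* if, whenever some fractional point has $\mu_x(a)>0$, some fractional point has $\mu_x=\delta_a$.

Applying $f$ to the witnesses in Definition 3.1 shows inductively that $\operatorname{supp}(\Gamma)$ preserves every $D^t_x$. Add the crisp constraints $x\in D_x^\infty$ to the given instance. The result is a saturated instance over $\langle\Gamma\rangle$. It has the same optimum, and its LP value is the original $\operatorname{PLP}$. So it suffices to prove $\operatorname{LP}=\operatorname{Opt}$ for saturated instances over $\langle\Gamma\rangle$.

We may assume that no scope repeats a variable. To arrange this, replace each occurrence by a fresh variable tied to the original by equality. This preserves saturation, $\operatorname{LP}$ and $\operatorname{Opt}$.

For $z\in X\cup C$, let $F_z$ be the union of the supports at $z$ of all fractional points. Let $T_z\subseteq F_z$ be the corresponding union over optimal fractional points. Suppose that some such instance $I$ has
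$$\ell:=\operatorname{LP}(I)<\operatorname{Opt}(I),$$
and choose one minimizing $\sum_{x\in X}|T_x|$. Averaging the vertices of the LP polytope gives a rational point $\nu$ with supports $F_z$. Averaging those of its optimal face gives a rational optimal point $\mu$ with supports $T_z$.

**Step 2: a closed walk with no optimal realization.** The crisp instance with domains $T_x$ and relations $T_c$ is unsatisfiable. Indeed, view a solution $s$ as a fractional point. Then $(1+\varepsilon)\mu-\varepsilon s$ is a fractional point for small $\varepsilon>0$. Its cost is at least $\ell$, which forces $\operatorname{cost}(s)\le\ell$.

The first hypothesis of Theorem A.3 holds because the $T_z$ are the supports of $\mu$. For any fractional polymorphism $\omega$ of $\Gamma$, the point $\mathbb E_{f\sim\omega}f(\mu,\dots,\mu)$ is optimal by (1). Hence $\operatorname{supp}(\Gamma)$ preserves every $T_z$, and the second hypothesis holds.

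The third hypothesis must therefore fail. Fix a variable $x$, a value $a^*\in T_x$, and a closed walk at $x$ with no realization from $a^*$ to $a^*$ in the relations $T_c$.

**Step 3: a finite penalty.** Let $\tilde I$ be the lift from Lemma A.6, and fix $\lambda_0\in\Lambda$. For each constraint $c$, define
$$\psi_c(t)=\min\{\operatorname{cost}_{\tilde I}(s): s\text{ gives }(c,\lambda_0)\text{ the tuple }t\}-|\Lambda|\ell.$$
Then $\psi_c\in\langle\Gamma\rangle$. By (2), it is nonnegative and can vanish only on $T_c$. By Lemma A.6, it is finite on $F_c$ and vanishes on all of $T_c$.

For the chosen walk, put
$$\psi(a,b)=\min\Big\{\sum_j\psi_{c_j}(t^j):(t^j)\text{ is a realization from }a\text{ to }b\Big\},\qquad\theta(a)=\psi(a,a).$$
Both functions are nonnegative and belong to $\langle\Gamma\rangle$. By the choice of the walk, $\theta(a^*)>0$.

Every fractional point $\eta$ gives a random realization of the walk. Sample $t^1$ from $\eta_{c_1}$, and sample each later $t^j$ from $\eta_{c_j}$ conditioned on agreeing with the preceding step. Each $t^j$ then has distribution $\eta_{c_j}$, and both endpoints have distribution $\eta_x$. We use this twice.

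- For $a\in F_x$, saturation provides $\eta$ with $\eta_x=\delta_a$. Its realization goes from $a$ to $a$ within the sets $F_c$. Hence *$\theta$ is finite on $F_x$*.
- For $\eta=\mu$, the endpoints have a joint distribution $\zeta$ with both marginals equal to $\mu_x$, and *$\psi$ vanishes on the support of $\zeta$*.

**Step 4: an optimal point avoids the penalty.** Form an instance $J$ from $\tilde I$ as follows. For each $\lambda\in\Lambda$, add a variable $y_\lambda$, the constraint $\psi((x,\lambda),y_\lambda)$, and the equality constraint $(x,\lambda)=y_\lambda$.

An assignment of finite cost to $\tilde I$ gives each $(x,\lambda)$ a value in $F_x$. Since $\theta$ is finite there, it extends to an assignment of finite cost to $J$. By Lemma A.6, such assignments realize every value of $F_y$ at every $(y,\lambda)$, and every value of $F_x$ at every $y_\lambda$.

Define a fractional point of $J$ by copying $\mu$ onto $\tilde I$ and putting $\mu_x$ on each $y_\lambda$. Put $\zeta$ on the $\psi$-constraints and the diagonal coupling of $\mu_x$ on the new equalities. This point costs $|\Lambda|\ell$ and uses only values that occur in assignments of finite cost. Lemma A.5 and Theorem A.4 give
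$$\operatorname{Opt}(J)\le|\Lambda|\ell.$$

Let $s$ be the restriction to $\tilde I$ of an optimal assignment of $J$. By (2) and $\theta\ge0$, the point $\bar s$ is optimal for $I$, and $\theta$ vanishes on the support of $\bar s_x$.

**Step 5: a smaller counterexample.** Let $I'$ be $I$ with the additional constraint $\theta(x)$. Since $\theta$ is finite on $F_x$, the fractional points of $I'$ correspond exactly to those of $I$. Thus $I'$ is saturated. Step 4 gives
$$\operatorname{LP}(I')=\ell<\operatorname{Opt}(I)\le\operatorname{Opt}(I').$$
Every optimal point of $I'$ is optimal for $I$ and gives $a^*$ probability zero at $x$. So $\sum_y|T_y|$ is strictly smaller for $I'$, a contradiction. ∎

## B. Proof of Proposition 4.1

We use the following theorem of Atserias et al. (2009), expressed through the WNU characterization of Kozik et al. (2015).

**Theorem B.1.** Let $R$ be a relation over $D$ that is preserved by no $m$-ary WNU, for some $m\ge3$. For every $K$, there are a satisfiable and an unsatisfiable instance over $\{R\}$ that are equivalent, as relational structures, in $K$-variable counting logic.

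Suppose that $\operatorname{supp}(\Gamma)$ contains no WNU of arity $m\ge3$. Let $R$ be its set of $m$-ary operations, viewed as a relation of arity $d=|D|^m$. This relation contains the projections. An $m$-ary operation preserving $R$ belongs to $R$, as we see by applying it to the projections. Hence Theorem B.1 applies.

**Expressing $R$.** We follow the Farkas argument of Thapper and Živný (2017, Lemma 2.9). Let $\rho$ range over all $(\varphi,t^1,\dots,t^m)$ with $\varphi\in\Gamma$ and $t^j\in\operatorname{dom}\varphi$. Put
$$\varphi_\rho(g)=\varphi(g(t^1,\dots,t^m)),\qquad\alpha_\rho=\frac1m\sum_j\varphi(t^j).$$
Each $\varphi_\rho$ is a constraint over $\Gamma$ on the variable set $D^m$. Let $U$ be the set of operations $g$ on which all of these constraints are finite.

Let $f\in U\setminus R$. No nonnegative vector $\omega$ on $U$ with $\omega(f)>0$ satisfies $\sum_g\omega(g)(\varphi_\rho(g)-\alpha_\rho)\le0$ for all $\rho$. By Farkas' lemma, some nonnegative rational combination of the functions $\varphi_\rho-\alpha_\rho$ is nonnegative on $U$ and positive at $f$. Summing over $f$ and scaling gives nonnegative integers $y_\rho$ such that
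$$Y(g)=\sum_\rho y_\rho(\varphi_\rho(g)-\alpha_\rho)$$
is nonnegative on $U$ and at least $1$ on $U\setminus R$. Its expectation under any $m$-ary fractional polymorphism is at most zero, so it vanishes on $R$.

**The reduction.** Take instances $S,S'$ from Theorem B.1 with $K=(k+1)d$. They have the same number $q$ of constraints. Put
$$\beta=\sum_\rho y_\rho\alpha_\rho,\qquad B=\max_{g\in U}\Big|\sum_\rho\varphi_\rho(g)\Big|,$$
and choose an integer $M>2qB$. Replace each $R$-constraint by $My_\rho+1$ copies of $\varphi_\rho$ on its scope, for every $\rho$.

The satisfiable instance now has optimum at most $qM\beta+qB$. The other has optimum at least $qM\beta+M-qB$, which is larger.

Apart from the virtual node, each vertex of the new factor graphs is either an original variable or an original $d$-tuple with a tag from a common finite set. Labels and adjacency depend only on tags and on equalities between entries. In the bijective pebble game, one pebble on a factor graph can therefore be simulated by $d$ pebbles on $S$ or $S'$. The factor graphs are thus equivalent in $(k+1)$-variable counting logic, so $\mathsf{FWL}(k)$ does not distinguish them (Cai et al., 1992). ∎

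## C. Proof of Separation Results

### C.1 Proof of Theorem 5.1

**Sufficiency.** Suppose that $\mathsf{SWL(VS)}$ does not distinguish $G(I)$ and $G(I')$, and that $I$ is satisfiable. The row of any constraint $c'$ of $I'$ equals the row of some constraint $c$ of $I$. Average a solution of $I$ along the coloring in Fact A.1(a). Since $(c,c')$ is pinned, the result is a point mass at $c'$. Thus $I'$ is one-shot consistent, and hence satisfiable.

**Necessity.** Let $I$ be one-shot consistent and unsatisfiable. Delete variables that occur in no constraint. We construct two indistinguishable instances, exactly one of which is satisfiable.

For each $w\in C$, choose a rational fractional point that is a point mass at $w$. Write these points as in (3) with a common $N$, obtaining $a^w_x$, $t^w_c$ and $\pi^w_{c,i}$. The list $t^w_w$ is constant, and so is $a^w_x$ for each $x$ in the scope of $w$.

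Put $\Omega(c)=C\setminus\{c\}$, and let $\Omega(x)$ be the set of constraints whose scope does not contain $x$. Then $\Omega(x_{c,i})\subseteq\Omega(c)$. For each $S\subseteq C$, define an instance $I_S$ as follows. Its variables and constraints are the pairs $(z,\lambda)$ with $z\in X\cup C$ and $\lambda\in[N]^{\Omega(z)}$. The constraint $(c,\lambda)$ has function $\varphi_c$ and $i$-th argument $(x_{c,i},\lambda')$, where for $w\in\Omega(x_{c,i})$,
$$\lambda'_w=\begin{cases}\pi^w_{c,i}(\lambda_w)&\text{if }w\in S,\\ \lambda_w&\text{otherwise.}\end{cases}$$

The instance $I_\emptyset$ contains a copy of $I$, obtained by setting all coordinates to $1$. It is therefore unsatisfiable. If $w\in S$, assign $(x,\lambda)$ the value $a_x^w(\lambda_w)$, using the constant value of $a_x^w$ when coordinate $w$ is absent. By (3), this satisfies $I_S$.

Let $I_{\rm even}$ and $I_{\rm odd}$ be the disjoint unions of the blocks $I_S$ with $|S|$ even and odd, respectively. They have equally many blocks. The first is unsatisfiable and the second is satisfiable.

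It remains to match their rows. Let $u$ be a vertex of block $S$. If $u$ is a copy of a constraint or of one of its ports, let $w$ be that constraint. If $u$ is a copy of a variable $x$, let $w$ be a fixed constraint containing $x$. In either case $u$ has no coordinate $w$. Match $u$ with the vertex $u'$ of the same name in block $S\triangle\{w\}$. Since $w$ does not depend on $S$, this is a bijection.

In these two blocks, color each vertex by its name with coordinate $w$ deleted. In all other blocks, use separate colors recording only the underlying vertex of $G(I)$. Give the virtual nodes their own color.

The two selected blocks have the same wiring outside coordinate $w$. Each variable in them has $N$ neighbors in an adjacent port class if only the port has coordinate $w$, and one neighbor otherwise. In every other block, a copy of $x_{c,i}$ is adjacent to $N^{|\Omega(c)|-|\Omega(x_{c,i})|}$ copies of the port $(c,i)$. The remaining neighbor counts and all class sizes agree by construction. So this is a common coloring that pins $(u,u')$, and Fact A.1(b) shows that their rows agree.

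Coloring every block by the underlying vertices likewise matches the rows of the virtual nodes. Hence $\mathsf{SWL(VS)}$ does not distinguish the two factor graphs. ∎

### C.2 Proof of Theorem 5.2

**The language.** Let $D=\{0,1,\bot\}$. Take the unary relations $x=\bot$ and $x\ne\bot$, together with the relation $Q(p,q,y,z)$ defined by two conditions:

- $q,y,z$ are either all $\bot$ or all in $\{0,1\}$;
- if $p=\bot$ and $q\ne\bot$, then $y\ne z$.

For $m\ge3$, let $f_m$ discard its $\bot$-arguments and return the majority of the rest, breaking ties by the first remaining argument. If none remain, it returns $\bot$. This is a WNU, and it preserves both unary relations.

It also preserves $Q$. The inputs for $q,y,z$ have $\bot$ in the same positions, which gives the first condition. If the output for $p$ is $\bot$, then all inputs for $p$ are $\bot$. The remaining inputs for $y$ and $z$ are then complementary, and $f_m$ commutes with exchanging $0$ and $1$. This gives the second condition. The language therefore has bounded width, and $\mathsf{PSWL(VS)}$ solves it.

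**The instances.** Fix $k$ and put $L=2^{k+2}-1$. For $0\le j\le L$, the instance $I_j$ has variables $p_{i,b}$ for $0\le i\le L$ and $b\in\mathbb F_2$. It has the constraints $p_{0,0}=\bot$ and $p_{L,0}\ne\bot$.

For each stage $i\in[L]$ and each $b,b'\in\mathbb F_2$, add a gadget with six private variables $y_r$, $r\in\mathbb Z_6$, and constraints
$$Q(p_{i-1,b},\,p_{i,b'},\,y_r,\,y_{r+d})\qquad(r\in\mathbb Z_6).$$
Here $d=2$ if $b+b'=\mathbf 1[i=j]$, and $d=1$ otherwise.

A gadget with $d=1$ is a hexagon and places no restriction on its two outer variables. A gadget with $d=2$ consists of two triangles and expresses exactly
$$p_{i-1,b}=\bot\ \Longrightarrow\ p_{i,b'}=\bot.$$
Thus $I_0$ is unsatisfiable. The instance $I_1$ is satisfiable: set $p_{0,0}$ and all $p_{i,1}$ with $i\ge1$ to $\bot$, and set the other $p_{i,b}$ to $0$.

All the graphs $G(I_j)$ have the same vertex set. Assign *level* $i$ to $p_{i,b}$ and to the vertices inside the gadgets of stage $i$. Assign level $0$ to the rest. For $j\in[L]$, exchange $p_{i,0}$ and $p_{i,1}$ for all $1\le i<j$, moving the gadgets accordingly. This gives a level-preserving isomorphism $h_j:G(I_j)\to G(I_1)$. Its restriction to level $i$ is the same for all $j<i$, and also the same for all $j>i$.

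**The game.** Equality of the pooled outputs is equivalent to Duplicator winning the following game. There are $k+1$ rounds, one per index, starting with the outermost multiset. In each round Duplicator gives a bijection from $G(I_0)$ to $G(I_1)$, and Spoiler selects a vertex and its image. Duplicator wins if the final tuples have equal colors.

Duplicator maintains an interval $S$, initially $[L]$, with two properties. It contains the level of no selected vertex, and each selected vertex $v$ has image $h_j(v)$ for every $j\in S$.

For each level $i$, let $S_i$ be the larger of $\{j\in S:j<i\}$ and $\{j\in S:j>i\}$. On that level she uses $h_j$ for any $j\in S_i$. If Spoiler selects a vertex of level $i$, she replaces $S$ by $S_i$. Since $|S_i|\ge(|S|-1)/2$, some $j\in S$ remains after the last round.

The graphs $G(I_0)$ and $G(I_j)$ differ only inside the four gadgets of stage $j$, and these contain no selected vertex. Within each of them, use one color for its private variables, one for its constraints, and one for each port position. Give every other vertex its own color. This is a common coloring that pins all selected vertices.

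By Fact A.1(b), the selected tuple has the same color in $G(I_0)$ and $G(I_j)$. Applying the isomorphism $h_j$ shows that Duplicator wins. ∎

**Remark C.1.** Take one gadget with $d=2$ and outer variables $p,q$, and require $q\ne\bot$. No solution has $p=\bot$. This value nevertheless survives probing, by taking $q=0$ and each $y_r$ uniform on $\{0,1\}$. Thus probing can retain infeasible values even under bounded width.

### C.3 Proof of Theorem 5.3

**Lemma C.2.** $\mathsf{SWL(VS)}$ solves the language $\{\ne\}$ over $\{0,1\}$, but 1-WL does not.

*Proof.* A point mass at one constraint propagates along all disequalities in its component. A one-shot consistent instance therefore has no odd closed walk and is satisfiable, so Theorem 5.1 applies. The factor graphs of a directed hexagon and of two directed triangles are 1-WL equivalent, and only the first instance is satisfiable. ∎

**Lemma C.3.** There is a crisp language that $\mathsf{SWL(SV)}$ solves but $\mathsf{SWL(VS)}$ does not.

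*Proof.* Work over $\{0,1,\bot\}$. Let $E(q,y,z)$ hold if all three arguments are $\bot$, or if all lie in $\{0,1\}$ and $y\ne z$. Let $W(p,q)$ hold unless $p=q=\bot$.

In an instance, form the multigraph with an edge $yz$ for each constraint $E(q,y,z)$. Call a variable *forced* if it is connected through $E$-constraints, using any positions, to a variable on an odd closed walk of this multigraph. Forced variables must equal $\bot$, and all other variables can be properly 2-colored. So the instance is unsatisfiable exactly when some $W$-constraint has two forced arguments.

By induction on length, the vanilla color $\chi(u,v)$ determines the label sequences of walks starting at $v$, with visits to $u$ indicated. Let $v$ be a $W$-constraint. Its $i$-th argument is forced exactly when, for some variable $u$, there is a walk that leaves $v$ through port $i$, reaches $u$ through $E$-constraints, and returns to $u$ along an odd number of multigraph edges. This is a condition on label sequences. Hence the column of $v$ determines whether both arguments are forced, and $\mathsf{SWL(SV)}$ solves the language.

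For $\mathsf{SWL(VS)}$, consider the unsatisfiable instance
$$W(p,q),\qquad E(p,y_r,y_{r+1}),\qquad E(q,z_r,z_{r+1})\qquad(r\in\mathbb Z_3).$$
Set $p$ and all $y_r$ to $\bot$, set $q=0$, and make each $z_r$ uniform on $\{0,1\}$. This extends to a fractional point with point masses at $W$ and at every constraint of the first triangle. The symmetric point handles the second triangle. The instance is therefore one-shot consistent, and Theorem 5.1 applies. ∎

We can now finish the proof of Theorem 5.3. Its equalities follow from Theorem 4.2, since each listed test lies between $\mathsf{PSWL(VS)}$ and some $\mathsf{FWL}(k)$. The first two inclusions follow from distinguishing power. The third follows from
$$\mathcal L(\mathsf{SWL(SV)})\subseteq\mathcal L(\mathsf{FWL(2)})=\mathcal L(\mathsf{PSWL(VS)}).$$
Lemma C.2, Lemma C.3 and Theorem 5.2 with $k=1$ show that all three inclusions are strict. ∎
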